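# Gradient Dynamics with a Variable Learning Rate That Does Not Know the Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Bowling and Veloso (2001) showed that the WoLF rule for varying the learning rate makes infinitesimal gradient ascent converge in two-player, two-action games. Where plain gradient ascent cycles, WoLF converges exponentially, but it must be told an equilibrium strategy. We determine the cost of withholding this information from memoryless learners whose rates lie between two positive constants.

Suppose that at gradient size $y$ each rate has total variation $O(y^{-p})$ in the player's own strategy, with $0\le p<1$. Then for almost every location of the equilibrium, convergence is no faster than $t^{-1/(1-p)}$, and this exponent is attained locally. Variation $o(1/y)$ still excludes exponential convergence for almost every location.

At variation $O(1/y)$ the obstruction disappears. We construct a rate, depending only on the player's own strategy and gradient, that comes arbitrarily close to WoLF's contraction per turn when payoff scales lie in a known range. With a large enough ratio of rates, it also converges globally and exponentially in a class of $n$-player games that contains a neighborhood of Jordan's game.

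## 1. Introduction

An agent that learns among other agents seldom knows their payoffs. Gradient ascent suits this situation, since each player needs only the slope of its own payoff. However, Singh, Kearns, and Mansour (2000) showed that even with two players and two actions the strategies can orbit an equilibrium forever.

Bowling and Veloso (2001) removed these orbits by changing only the learning rate. Under their WoLF ("Win or Learn Fast") rule, a player moves slowly when it is doing better than its equilibrium strategy would, and quickly otherwise. But a player's mixed equilibrium strategy is determined by the *opponent's* payoffs. So the rule uses the information that gradient ascent was meant to do without.

One response is to give the learner extra state. This may be an average or baseline policy (Bowling & Veloso, 2002; Bowling, 2005), differences of past policies (Banerjee & Peng, 2003), or a filter that estimates how payoffs are changing (Shamma & Arslan, 2005; Toonsi & Shamma, 2023).

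Another response keeps the learner memoryless. Best-response dynamics converge exponentially in zero-sum games (Hofbauer & Sorin, 2006), but they amount to an unbounded learning rate. The Weighted Policy Learner (Abdallah & Lesser, 2008) computes a bounded rate from the player's strategy and the sign of its gradient. With two actions it is the Smith dynamic, which converges in zero-sum games (Hofbauer & Sandholm, 2009). These results leave open whether a bounded, memoryless rate can match WoLF's speed without WoLF's knowledge.

We show that the answer depends on how much the rate oscillates. A rule that switches a bounded number of times, as WoLF does, is limited to speed $1/t$ for almost every equilibrium. More oscillation buys a better exponent, according to an exact trade-off. At the end of this trade-off lies a rule, which we call the *ratchet*, that reproduces WoLF's contraction to any accuracy. We know of no earlier result giving either the trade-off or such a rule.

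Section 2 reviews WoLF, and Section 3 defines the ratchet. Section 4 proves the trade-off, Section 5 analyzes the ratchet, and Section 6 discusses scope.

## 2. Gradient Ascent with a Variable Learning Rate

### 2.1 Two-Action Games

There are $n$ players. Player $i$ takes its first action with probability $x_i$ and has expected payoff $V_i(x)$. Write $g_i=\partial V_i/\partial x_i$, and let $J(x)$ be the Jacobian of $g$. We use the maximum norm and its induced matrix norm. A game is *$M$-bounded* if $\|g\|$, $\|J\|$, and the Lipschitz constant of $J$ are at most $M$ on $[0,1]^n$.

Player $i$ is *blocked* if $x_i=1$ and $g_i>0$, or if $x_i=0$ and $g_i<0$. Its projected gradient $r_i$ is $0$ when it is blocked and $g_i$ otherwise. The Nash equilibria are the zeros of $r$. After rescaling time so that the smallest rate is $1$, the dynamics are

$$\dot x_i=\ell_i\, r_i(x),\qquad \ell_i\in[1,L],\qquad L>1. \tag{1}$$

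A *trajectory* is a Lipschitz curve satisfying (1) at almost every time. A blocked player stays blocked as long as its gradient keeps its strict sign.

### 2.2 Analysis of WoLF

With two players, write $x=(\alpha,\beta)$ and denote the rates by $\ell_r,\ell_c$. The off-diagonal entries of $J$ are constants $u,u'$. Call the game *cyclic* if $uu'<0$ and both gradients vanish at a *center* $(\alpha^*,\beta^*)\in(0,1)^2$. In a cyclic game put

$$X=\sqrt{|u'|}\,(\alpha-\alpha^*),\qquad Y=\operatorname{sign}(u)\sqrt{|u|}\,(\beta-\beta^*),\qquad \omega=\sqrt{|uu'|}.$$

While neither player is blocked,

$$\dot X=\omega\ell_rY,\qquad \dot Y=-\omega\ell_cX. \tag{2}$$

The *radius* is $\rho=\sqrt{X^2+Y^2}$, and a *quarter turn* is the passage from one half-axis to the next. In these games WoLF gives rate $1$ to the player moving away from the center and rate $L$ to the other.

**Theorem 1 (Bowling & Veloso, 2001, Lemmas 3–5 and 9).** *In a two-player, two-action game that is not cyclic, the strategies converge to a Nash equilibrium for any rates in $[1,L]$. In a cyclic game they converge to the center under WoLF.*

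Away from the boundary, no choice of rates contracts more per quarter turn than WoLF.

**Lemma 1.** *In a cyclic game, a trajectory that starts away from the center never reaches it. It makes infinitely many quarter turns, whose durations are bounded by a constant depending on the game. A quarter turn that starts at radius $\rho$ stays within radius $\sqrt L\rho$. If nobody is blocked, it lasts between $\pi/(2L\omega)$ and $\pi/(2\omega)$ and stays at radius at least $\rho/\sqrt L$. Under WoLF it then ends at exactly $\rho/\sqrt L$.*

**Proof.** We have $|\dot\rho|\le\omega L\rho$, so the center is not reached. Under (2) the angular speed lies in $[\omega,L\omega]$.

By symmetry consider the quadrant $X,Y>0$. Only the row player can be blocked there. If it is, $X$ stays at its boundary value and $Y$ reaches zero in bounded time.

The quantity $X^2+LY^2$ never increases in this quadrant, which gives the upper bound on the radius. Under (2),

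$$\tfrac{d}{dt}(LX^2+Y^2)=2\omega XY(L\ell_r-\ell_c)\ge0, \tag{3}$$

with equality for WoLF. This gives the remaining claims. ∎

## 3. Uncoupled Learning Rates and the Ratchet

Following Hart and Mas-Colell (2003), call a rate *uncoupled* if it is a function of the current joint strategy and the player's own payoff function. Such a rate has no memory and no clock. Our lower bounds apply to uncoupled rates. Our constructions use only the two numbers $x_i$ and $g_i$.

In a cyclic game, WoLF uses the fast rate exactly when $|g_i|$ is growing. This is essentially the criterion of Banerjee and Peng (2003). A memoryless learner cannot evaluate it, but it can be made to respond to it.

Suppose $g_i>0$, fix a slope $m>0$, and consider $\theta=x_i-mg_i$. Let the rate be $L$ when $\theta$ lies in one of many thin *teeth*, and $1$ elsewhere. If the gradient is shrinking, $\theta$ increases and crosses the teeth quickly, so they have little effect. If the gradient grows fast enough, $\theta$ decreases until it meets a tooth. Provided the fast rate can hold it there, the strategy is then pulled along at speed $m\dot g_i$. Transport by a moving periodic pattern is familiar in physics (Reimann, 2002). Here the pattern is moved by the opponents.

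We use many slopes, and teeth whose size is proportional to the gradient. For an integer $N\ge3$ and $s\ge0$, define

$$\phi_N(\theta,s)=\max\Big(0,\ \sup_{j\in\mathbb Z}\min\big\{s,\ \ 2s-N^3\operatorname{dist}(\theta,2^j\mathbb Z/N),\ \ 2^{j+1}-s\big\}\Big).$$

The *ratchet* with parameters $\kappa\ge1$ and $N$ is the rate

$$\ell(x_i,g_i)=1+\frac{L-1}{|g_i|}\ \max_{m\in\{0,\,\kappa/N,\,2\kappa/N,\,\dots,\,\kappa\}}\phi_N(x_i-mg_i,\ |g_i|), \tag{4}$$

with $\ell=1$ when $g_i=0$. The players share $\kappa$, and player $i$ uses its own integer $N_i$. We need only the following facts about the teeth.

**Lemma 2.**

*(a) $0\le\phi_N\le s$. The function $\phi_N$ is even and $N^3$-Lipschitz in $\theta$, and $2$-Lipschitz in $s$.*

*(b) For $s>0$, every interval of length $3s/N$ contains an interval of length $2s/N^3$ on which $\phi_N(\cdot,s)=s$. We call the latter a plateau.*

*(c) Within an interval of length $d$, the set where $\phi_N(\cdot,s)>0$ has measure at most $8(d+s)/N^2$.*

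**Proof.** Part (a) follows from the formula.

For (b), choose $j$ with $s\le2^j<2s$. Then $\phi_N=s$ within $s/N^3$ of a lattice whose spacing is less than $2s/N$.

For (c), positivity requires $\theta$ to be within $2s/N^3$ of a lattice with $2^j>s/2$. These lattices are nested, and the finest has spacing greater than $s/(2N)$. So at most $2Nd/s+2$ teeth meet the interval, each of length $4s/N^3$. ∎

By (a), the rate (4) lies in $[1,L]$, and its total variation in $x_i$ is at most $(L-1)N^3/|g_i|$. Also $g_i\ell(x_i,g_i)$ is Lipschitz. Hence (1) is the projection of a Lipschitz field and has a unique trajectory from every starting point (Dupuis & Nagurney, 1993).

## 4. Analysis of Uncoupled Learning Rates

We first show that variation of order $1/|g_i|$ cannot be avoided. Consider the cyclic games

$$V_r=\alpha(\beta-\beta^*),\qquad V_c=\beta(\alpha^*-\alpha),\qquad (\alpha^*,\beta^*)\in(0,1)^2. \tag{5}$$

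Here $\omega=1$, $X=\alpha-\alpha^*$, and $Y=\beta-\beta^*$. Uncoupled rates are functions $\ell_r(\alpha,\beta,\beta^*)$ and $\ell_c(\alpha,\beta,\alpha^*)$ with values in $[1,L]$. We assume only that they are Borel.

Say that the rates have *variation $\nu$* if the total variation of $\ell_r$ in $\alpha\in[0,1]$ is always at most $\nu(|\beta-\beta^*|)$, and that of $\ell_c$ in $\beta\in[0,1]$ is always at most $\nu(|\alpha-\alpha^*|)$.

**Theorem 2.** *Consider the games (5), and let $0\le p<1$.*

*(a) If uncoupled rates have variation $\nu(y)=o(1/y)$ as $y\to0$, then for almost every center no nonconstant trajectory converges exponentially.*

*(b) If they have variation $O(y^{-p})$, then for almost every center every nonconstant trajectory has $\limsup_{t\to\infty}t^{1/(1-p)}\rho(t)>0$.*

*(c) There is a rate $\ell(x_i,g_i)$ with variation $O(y^{-p})$ such that, when both players use it, for almost every center every trajectory starting sufficiently near the center has $\rho(t)=O(t^{-1/(1-p)})$.*

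### 4.1 One Revolution

We begin with a version of Bendixson's divergence argument that needs no smoothness. Fix the center and write the rates as functions of $(X,Y)$. Take an unblocked revolution from $(0,\rho)$ to $(0,\rho')$.

For each level $Y=y$ that it crosses twice, let the crossings be $X_-<0<X_+$. For each level $X=z$ that it crosses twice, let them be $Y_-<0<Y_+$. Put

$$\Delta_r(y)=y\,[\ell_r(X_-,y)-\ell_r(X_+,y)],\qquad \Delta_c(z)=-z\,[\ell_c(z,Y_-)-\ell_c(z,Y_+)].$$

Each compares a player's velocity at two of its own strategies, with its gradient held fixed.

**Lemma 3.** *For some $\bar\ell\in[1,L]$,*

$$\tfrac12\bar\ell\,(\rho^2-\rho'^2)=\int\Delta_r(y)\,dy+\int\Delta_c(z)\,dz.$$

**Proof.** We compute $\int\dot X\dot Y\,dt$ twice, changing variables on the arcs where a coordinate is monotone.

First, it equals $\int\ell_rY\,dY$. The levels crossed twice contribute $\int\Delta_r$. The levels between $\rho$ and $\rho'$ are crossed once and contribute $\bar\ell(\rho'^2-\rho^2)/2$.

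Second, it equals $-\int\ell_cX\,dX$. All but finitely many of the levels of $X$ that are visited are crossed twice, so this is $-\int\Delta_c$. ∎

### 4.2 The Lower Bounds

**Proof of Theorem 2(a) and (b).** Let $\operatorname{osc}$ denote supremum minus infimum. Using only points of the unit square, define

$$H(\varrho)=\int_{|y|\le\varrho}|y|\operatorname*{osc}_{|X|\le\varrho}\ell_r(X,y)\,dy+\int_{|z|\le\varrho}|z|\operatorname*{osc}_{|Y|\le\varrho}\ell_c(z,Y)\,dz.$$

This depends on the center. The oscillations are Lebesgue measurable, since projections of Borel sets are.

The oscillation of a function over $[\alpha^*-\varrho,\alpha^*+\varrho]$, integrated over $\alpha^*$, is at most $2\varrho$ times its total variation. By uncoupledness, moving $\alpha^*$ does not change the row player's rate as a function of $(\alpha,\beta)$. The same holds for the column player and $\beta^*$. So for a uniformly random center,

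$$\mathbb E\,H(\varrho)\le8\varrho^2\sup_{0<y\le\varrho}y\,\nu(y).$$

Set $q=1/(2L^2)$ and $A_k=q^{-2k}H(L^2q^k)$. Each $A_k$ is bounded. We have $\mathbb EA_k\to0$ in case (a), and $\mathbb EA_k=O(q^{k(1-p)})$ in case (b). By Fatou's lemma, almost every center satisfies, respectively,

$$\liminf_{K\to\infty}\frac1K\sum_{k=1}^KA_k=0\qquad\text{or}\qquad\liminf_{k\to\infty}q^{-k(1-p)}A_k<\infty. \tag{6}$$

Fix such a center and a nonconstant trajectory. We may assume that it converges to the center, so eventually nobody is blocked. Let $\rho_1,\rho_2,\dots$ be the radii of its subsequent crossings of the positive $Y$-axis. By Lemma 1, revolution $j$ takes time at least $2\pi/L$ and stays between radii $\rho_j/L^2$ and $L^2\rho_j$. By Lemma 3,

$$\rho_j\le q^k\quad\Longrightarrow\quad\rho_j^2-\rho_{j+1}^2\le2q^{2k}A_k.$$

Let $n_k$ count the indices with $\rho_j\in(q^{k+1},q^k]$. For large $k$, consider the crossing that follows the last one above $q^k$. Its radius exceeds $q^k/L^2=2q^{k+1}$. So the squared radius must fall by at least $3q^{2k+2}$ before the sequence leaves this range. Therefore

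$$n_kA_k\ge q^2\qquad\text{for all large }k. \tag{7}$$

Exponential convergence would give $\sum_{k\le K}n_k=O(K)$. By (7) and the Cauchy–Schwarz inequality, $\sum_{k\le K}A_k$ would then grow at least linearly in $K$. This contradicts (6) and proves (a).

If $\rho(t)=o(t^{-1/(1-p)})$, then $\rho_j=o(j^{-1/(1-p)})$, and so $n_k=o(q^{-k(1-p)})$. By (7), $q^{-k(1-p)}A_k\to\infty$. This contradicts (6) and proves (b). ∎

### 4.3 A Matching Rule

**Proof of Theorem 2(c).** For $0<y\le1$, let $f(y)$ be the largest power of two not exceeding $y^{-p}$. Writing $\{\cdot\}$ for the fractional part, take

$$\ell(x_i,g_i)=\frac{L+1}2+(L-1)\operatorname{sign}(g_i)\Big(\frac12-\{f(|g_i|)\,x_i\}\Big),$$

with $\ell=(L+1)/2$ when $g_i=0$. This repeats the profile of the Weighted Policy Learner $f(|g_i|)$ times. It lies in $[1,L]$ and has variation at most $2(L-1)y^{-p}$.

Trajectories exist near the center. Indeed, the discontinuities lie on countably many horizontal and vertical lines. A nonconstant limit of Euler polygons has piecewise strictly monotone coordinates, so it meets these lines at a null set of times and solves (2).

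Since $p(3-p)<2$, we can choose $p'$ with $p<p'<2/(3-p)<1$. By the Borel–Cantelli lemma, for almost every $\alpha^*$ there is $c>0$ with

$$\operatorname{dist}(\alpha^*,\mathbb Z/f(y))\ge c\,y^{p'}\qquad\text{for all }0<y\le1.$$

Fix a center both of whose coordinates have this property. Consider a revolution starting at a small radius $\rho$. It stays between radii $\rho/L^2$ and $L^2\rho$. Hence for a suitable constant $C$, no jump of $\ell_r$ separates the two crossings of any level with $|y|\ge C\rho^{1/p'}$. At those levels,

$$\Delta_r(y)=(L-1)\,|y|\,f(|y|)\,(X_+-X_-)\ge0.$$

For small $\rho$ they include all levels with $\rho/(4L^2)\le|y|\le\rho/(2L^2)$. There $X_+-X_-\ge\rho/L^2$, so these levels contribute at least a positive multiple of $\rho^{3-p}$. The levels with $|y|<C\rho^{1/p'}$ contribute $O(\rho^{2/p'})=o(\rho^{3-p})$.

The column player is treated in the same way. Lemma 3 now gives $\rho^2-\rho'^2\ge c'\rho^{3-p}$ for some $c'>0$ and all small $\rho$. Thus $\rho^{-(1-p)}$ increases by at least a fixed amount in each revolution. Each revolution takes time at most $2\pi$, which proves (c). ∎

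## 5. Analysis of the Ratchet

The ratchet has variation $O(1/y)$, just outside the reach of Theorem 2(a). We prove two results about it.

**Theorem 3.** *Fix $L>1$, $M\ge1$, and $\varepsilon>0$ with $1+\varepsilon<\sqrt L$. There are ratchet parameters $\kappa,N_1,N_2$ with the following property. In every cyclic game with $1/M\le|u|,|u'|\le M$, every quarter turn multiplies the radius by at most $(1+\varepsilon)/\sqrt L$. In particular, the strategies converge exponentially to the equilibrium from every starting point.*

A player who knows its own payoffs can divide them by its own coefficient $|u|$ or $|u'|$, when that is nonzero. After this private normalization $M=1$ suffices. With Theorem 1, one pair of ratchets then converges in every two-player, two-action game.

**Theorem 4.** *Fix $n$ and $M,E\ge1$. There are $\gamma>0$ and $L_0$ such that every $L\ge L_0$ admits ratchet parameters $\kappa,N_1,\dots,N_n$ with the following property. Suppose an $M$-bounded game with equilibrium $x^*$ satisfies, at every $x\in[0,1]^n$:*

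*(i) all principal minors of $-J(x)$ are at least $-\gamma$;*

*(ii) $\|x-x^*\|\le E\|r(x)\|$.*

*Then every trajectory satisfies*

$$\|x(t)-x^*\|\le2E\,\|r(x(0))\|\ 4^{-\lfloor t/(32E)\rfloor}.$$

Both proofs compare the ratchet with an ideal learner who can observe $\dot g_i$.

### 5.1 The Ideal Learner

Call a matrix $J$ *admissible* if $\|J\|\le M$ and $\det(I-DJ)\ge1/2$ for every diagonal $D$ with entries in $[0,\kappa]$. By Cramer's rule, $\|(I-DJ)^{-1}\|\le B$ for a constant $B=B(n,M,\kappa)$. An $M$-bounded game is admissible if every $J(x)$ is.

Let $Q$ be a product of compact intervals $Q_i$, which may be single points, and let $\Pi_Q$ be the projection onto $Q$. Write $d(Q,Q')$ for the largest difference between corresponding endpoints. The next lemma uses standard arguments for P-matrix complementarity problems (Cottle, Pang, & Stone, 1992; Chen & Xiang, 2006).

**Lemma 4.** *For admissible $J$, the equation $v=\Pi_Q(\kappa Jv)$ has a unique solution $v(J,Q)$. Moreover:*

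*(a) $\|v(J,Q)\|\le B\|\Pi_Q(0)\|$.*

*(b) If $v'=v(J',Q')$, then $\|v(J,Q)-v'\|\le B\big(d(Q,Q')+\kappa\|J-J'\|\,\|v'\|\big)$.*

*(c) Let $W(a)$ be the solution when $Q_k$ is replaced by $\{a\}$. For $m\in[0,\kappa]$, put $h_m(a)=a-m\,(JW(a))_k$. All difference quotients of $h_m$ lie between two positive constants depending only on $n,M,\kappa$.*

**Proof.** A solution exists by Brouwer's theorem. Let $\Phi(v)=v-\Pi_Q(\kappa Jv)$. Projection onto an interval is monotone and $1$-Lipschitz. So for any $v,v'$ we have $\Phi(v)-\Phi(v')=(I-DJ)(v-v')$ for some $D$ as above.

Thus $\|v-v'\|\le B\|\Phi(v')\|$ whenever $v$ is a solution. This gives uniqueness, (a), and (b).

For (c), let $w=W(a)-W(a')$. For $i\ne k$ we have $w_i=d_i(Jw)_i$ with $d_i\in[0,\kappa]$. Let $D_m$ have these diagonal entries, and $m$ in position $k$. Then $(I-D_mJ)w$ has $k$th entry $h_m(a)-h_m(a')$ and all other entries zero. Cramer's rule gives

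$$\frac{h_m(a)-h_m(a')}{a-a'}=\frac{\det(I-D_mJ)}{\det(I-D_0J)}.$$

Both determinants lie in $[1/2,(1+\kappa M)^n]$. ∎

Along a ratchet trajectory, let $I_i(t)$ be the interval with endpoints $r_i$ and $Lr_i$. For $0\le k\le n$, define

$$v^k(t)=v\big(J(x(t)),\ \{\dot x_1\}\times\dots\times\{\dot x_k\}\times I_{k+1}\times\dots\times I_n\big),$$

where $\dot x_i$ stands for the right side of (1). Then $v^n=\dot x$. At the other end, $v^0$ is the *ideal velocity*:

$$v^0_i=\Pi_{I_i}\big(\kappa(Jv^0)_i\big). \tag{8}$$

An ideal learner moves at $\kappa$ times the rate of change of its gradient, clipped to the velocities that (1) allows.

### 5.2 The Ratchet Follows the Ideal Learner

The difficulty is that a player who crosses a tooth jolts the other players' gradients, and may knock them off their own teeth. We prevent this by taking $N_1\ll N_2\ll\dots\ll N_n$ and treating one scale at a time, as in reiterated homogenization (Bensoussan, Lions, & Papanicolaou, 1978).

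Fix $\tau>0$. Consider a ratchet trajectory of an admissible game on a time interval of length at most $\tau$. Let $R$ be the supremum of $\|r\|$ on that interval. If $R=0$ nothing moves, so assume $R>0$ and put

$$\epsilon_k=\frac1R\int\|\dot x-v^k\|\,dt.$$

**Lemma 5.** *There is a constant $C_k$, depending only on $n,M,\kappa,L,\tau,N_1,\dots,N_{k-1}$, such that if $N_k\ge C_k$ and $\epsilon_k\le N_k^{-4}$, then $\epsilon_{k-1}\le C_kN_k^{-1/4}$.*

**Proof.** Write $N=N_k$ and $\lambda=N^{-1/4}$, and take $N$ large. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on the listed quantities.

Divide $x$, $g$, $r$, and all velocities by $R$. This preserves $\dot g=J\dot x$. It replaces each $\phi(\theta,s)$ by $\phi(R\theta,Rs)/R$, which still satisfies Lemma 2. Now $\|r\|\le1$, and $x,g,J$ are $O(1)$-Lipschitz in time. For $J$ this uses $R\le M$. Put $e(t)=\|\dot x-v^k\|$, so that $\int e\le N^{-4}$. Each player obeys

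$$\dot x_i=r_i+(L-1)\operatorname{sign}(r_i)\max_m\phi_{N_i}(x_i-mg_i,|r_i|). \tag{9}$$

*Freezing the slow quantities.* Cut the time interval into $O(\lambda^{-2})$ parts of length at most $\lambda^2$. If $g_i$ has a zero in a part, then $r_i=O(\lambda^2)$ throughout it. Otherwise player $i$ becomes blocked at most once in that part, and we cut there too.

This leaves $O(\lambda^{-2})$ open pieces, on each of which $x,g,r,J$ vary by $O(\lambda^2)$. By (9), so does $\dot x_i$ for each $i<k$. It suffices to prove that on each piece $P$,

$$\int_P\|\dot x-v^{k-1}\|\,dt=O\Big(\lambda^3+\int_Pe\Big). \tag{10}$$

Fix $t_0\in P$ and let $s=|r_k(t_0)|$. If $s\le\lambda$, the boxes defining $v^k$ and $v^{k-1}$ differ by $O(\lambda)$ on $P$, and (10) follows from Lemma 4(b).

So let $s>\lambda$. Then $r_k$ has constant sign on $P$. We may take it positive, because (9) and the definition of $v^k$ are symmetric under negating $x,g,r$ and the velocities.

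Define $W$ and $h_m$ as in Lemma 4(c), using the matrix and the box of $v^k(t_0)$. Let $a^*=v^{k-1}_k(t_0)$. By uniqueness, $v^{k-1}(t_0)=W(a^*)$, and $a^*$ is the projection of $\kappa(JW(a^*))_k$ onto $[s,Ls]$. Consequently

$$a^*<Ls\ \Rightarrow\ h_\kappa(a^*)\ge0,\qquad\qquad a^*>s\ \Rightarrow\ h_\kappa(a^*)\le0. \tag{11}$$

Also $h_m(a^*)$ is affine in $m$, and $h_0(a^*)=a^*>\lambda$.

For each of player $k$'s slopes $m$, put $\theta_m=x_k-mg_k$. Let

$$a(t)=s+(L-1)\max_m\phi_N(\theta_m(t),s)\in[s,Ls].$$

The Lipschitz constant of $\phi_N$ in $s$ does not depend on $N$, so $\dot x_k=a+O(\lambda^2)$. Lemma 4(b) then gives $\dot x=W(a)+O(\lambda^2+e)$ and $v^{k-1}=W(a^*)+O(\lambda^2)$ on $P$. In particular,

$$\dot\theta_m=h_m(a)+O(\lambda^2+e). \tag{12}$$

Since $W$ is Lipschitz, (10) will follow once we show $\int_P|a-a^*|=O(\lambda^3)$.

*The player is rarely too fast.* Let

$$Z=\{\theta:\ s+(L-1)\phi_N(\theta,s)>a^*+\lambda\}.$$

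Then $a>a^*+\lambda$ exactly when some $\theta_m$ lies in $Z$. If $Z$ is nonempty, then $a^*<Ls$, and (11) gives $h_m(a^*)\ge0$ for every $m$. By Lemma 4(c) and (12),

$$\theta_m\in Z\quad\Longrightarrow\quad\dot\theta_m\ge c\lambda-Ce.$$

Since $a^*\ge s$, the set $Z$ lies where $\phi_N>0$. A change of variables and Lemma 2(c) give

$$\int_P\mathbf 1_Z(\theta_m)\,\dot\theta_m\,dt=O(N^{-2}).$$

So $\theta_m$ spends time $O(N^{-2}/\lambda)$ in $Z$. Summing over the $N+1$ slopes, we have $a>a^*+\lambda$ for total time $O(N^{-1}/\lambda)=O(\lambda^3)$. Since $P$ has length at most $\lambda^2$,

$$\int_P(a-a^*)_+\,dt=O(\lambda^3). \tag{13}$$

*The player is rarely too slow.* If $a^*=s$, then $a\ge a^*$ and we are done. Otherwise $h_\kappa(a^*)\le0$ by (11), while $h_0(a^*)>\lambda$. Between adjacent slopes $h_m(a^*)$ changes by $O(1/N)$. So one of the slopes satisfies

$$\lambda\le h_m(a^*)\le2\lambda.$$

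When this $\theta_m$ is on a plateau, $a=Ls\ge a^*$, and (12) gives $\dot\theta_m\ge-Ce$. A plateau has length at least $2\lambda/N^3$, which exceeds $C\int e$ for large $N$. Hence $\theta_m$ cannot cross a plateau downward.

By Lemma 2(b), the net decrease of $\theta_m$ over $P$ is at most $3s/N\le3\lambda^4$. Integrating (12) gives $\int_Ph_m(a)\,dt\ge-C\lambda^4$. On the other hand, Lemma 4(c) gives

$$h_m(a)\le2\lambda+C(a-a^*)_+-c\,(a^*-a)_+.$$

Together with (13), these imply $\int_P(a^*-a)_+\,dt=O(\lambda^3)$. This proves (10). Summing over the pieces gives $\epsilon_{k-1}=O(\lambda)$. ∎

**Corollary 1.** *Given $n,M,\kappa,L,\tau$ and $\eta>0$, there are $N_1,\dots,N_n$ such that, in every admissible game and on every time interval of length at most $\tau$, ratchet trajectories satisfy*

$$\int\|\dot x-v^0\|\,dt\le\eta\,\sup\|r\|.$$

**Proof.** Choose $N_1\ge C_1$ with $C_1N_1^{-1/4}\le\eta$. Then successively choose $N_k\ge C_k$ with $C_kN_k^{-1/4}\le N_{k-1}^{-4}$. Since $\epsilon_n=0$, Lemma 5 applies for $k=n,n-1,\dots,1$ in turn. ∎

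### 5.3 Two Players

**Proof of Theorem 3.** The games in question are $M$-bounded. They are admissible for every $\kappa$, because $\det(I-DJ)=1-d_1d_2uu'\ge1$.

By symmetry consider a quarter turn from $(0,\rho)$ to $(\rho',0)$. Follow it until it ends or the row player becomes blocked. At that moment $X=\rho'$, and the elapsed time is at most $\pi/(2\omega)\le2M$. Take $\tau=2M$.

On this stretch the ideal velocity has the form (2), with rates that can be read from (8). The row player's gradient is shrinking, so its ideal rate is $1$. The column player's ideal rate is then

$$\ell_c^0=\Pi_{[1,L]}(\kappa\omega Y/X).$$

It differs from $L$ only when $Y<LX/(\kappa\omega)$. By (3) and Lemma 1, the derivative of $LX^2+Y^2$ in the direction of the ideal velocity is therefore

$$2\omega XY(L-\ell_c^0)\le\frac{2L^2X^2}{\kappa}\le\frac{2L^3\rho^2}{\kappa}.$$

Both $\|r\|$ and the gradient of $LX^2+Y^2$ are $O(\rho)$, with constants depending only on $L$ and $M$. So Corollary 1 gives

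$$L\rho'^2\le\rho^2\Big(1+\frac{4ML^3}{\kappa}+C(L,M)\,\eta\Big).$$

Choose $\kappa$ large and $\eta$ small enough that the bracket is at most $(1+\varepsilon)^2$, and take $N_1,N_2$ from Corollary 1. Quarter turns have bounded duration, so convergence is exponential. ∎

### 5.4 Many Players

The idea is that an ideal learner's gradient, unless it is very small, can grow only if its strategy moves $\kappa$ times as far. Condition (ii) leaves little room for such motion.

**Proof of Theorem 4.** Set

$$\kappa=\tau=32E,\qquad\gamma=\frac1{2(1+\kappa)^n},\qquad L_0=16B,\qquad\eta=\frac1{16(M+1)}.$$

Here it matters that $B=B(n,M,\kappa)$ does not depend on $L$. Expanding in principal minors, (i) gives $\det(I-DJ)\ge1-\gamma(1+\kappa)^n=1/2$. So the game is admissible. Given $L\ge L_0$, take $N_1,\dots,N_n$ from Corollary 1.

Write $r(t)=r(x(t))$, and let $R$ be the supremum of $\|r\|$ on $[0,\tau]$. We may assume $R>0$. By (ii), each $x_i$ stays in an interval of length $2ER$. By Lemma 4(a), $\|v^0\|\le BR$.

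Suppose $|r_i|>R/16$ at some time, and let $\sigma=\operatorname{sign}(r_i)$. Then $L|r_i|>BR$, so $v^0_i\ne Lr_i$. By (8), $\sigma\kappa(Jv^0)_i\le\sigma v^0_i$. Hence

$$\frac{d|g_i|}{dt}\le\frac{\sigma\dot x_i}\kappa+(M+1)\,\|\dot x-v^0\|.$$

Over any subinterval on which $|r_i|>R/16$, it follows that $|g_i|$ increases by at most

$$2ER/\kappa+(M+1)\eta R=R/8.$$

We claim that for $0\le t_1\le t_2\le\tau$,

$$|r_i(t_2)|\le b+R/8,\qquad\text{where }b=\max\big(|r_i(t_1)|,R/16\big). \tag{14}$$

Suppose $|r_i(t_2)|>b$, and go backward from $t_2$ for as long as $|g_i|>b$. The player is unblocked throughout this stretch, since otherwise it would still be blocked at $t_2$. So $|r_i|>b$ there, and the stretch cannot contain $t_1$. It therefore begins with $|g_i|=b$, which proves (14).

Taking $t_1=0$ in (14) gives $R\le\max(\|r(0)\|,R/16)+R/8$. Thus $R\le\frac87\|r(0)\|$.

Next, each player has $|r_i(t_1)|\le R/16$ at some $t_1\in[0,\tau]$. Otherwise $x_i$ would move in one direction by more than $\tau R/16=2ER$. Applying (14) from that time gives

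$$\|r(\tau)\|\le\tfrac3{16}R\le\tfrac14\|r(0)\|.$$

Repeating on successive intervals yields $\|r(t)\|\le\frac87\,4^{-\lfloor t/\tau\rfloor}\|r(0)\|$. Condition (ii) completes the proof. ∎

## 6. Discussion

### 6.1 Which Games Does Theorem 4 Cover?

Condition (ii) holds for some $E$ whenever the equilibrium is unique and *regular*. Regular means that players with pure strategies have nonzero gradients, and that $J$ restricted to the other players is invertible. To see this, consider $x-\Pi_{[0,1]^n}(x+g(x))$. This map is continuous, has norm at most $\|r(x)\|$, and vanishes only at $x^*$. Near $x^*$ it is smooth with invertible derivative. Compactness and the inverse function theorem give one constant $E$ for the game and all sufficiently nearby games.

Condition (i) holds in networks of pairwise zero-sum games, where $J$ is skew-symmetric. It also holds near Jordan's (1993) three-player game, in which $g_i=1-2x_{i+1}$ with indices modulo 3. There the principal minors of $-J$ are $0$ or $8$, and the equilibrium is unique and regular.

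Hart and Mas-Colell (2003) showed that no continuously differentiable uncoupled dynamic makes the equilibrium linearly stable in all games near Jordan's. For such dynamics, linear and exponential stability coincide. Theorem 4 gives exponential stability throughout such a neighborhood with a projected Lipschitz field, obtained by varying only the learning rate.

### 6.2 Other Definitions of Winning

Bowling and Veloso also consider calling a player winning when its payoff exceeds its equilibrium payoff. In a cyclic game a player can compute that payoff from its own matrix, so this rule is uncoupled. Payoffs are affine in the player's own strategy, so the rate switches at most once. Theorem 2(b) with $p=0$ therefore limits it to speed $1/t$ in almost every game (5). The same limit applies to every uncoupled test for winning with a bounded number of switches.

### 6.3 Limits of the Construction

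All of our results concern continuous time and exact gradients. The integers $N_i$ supplied by the proof are very large and differ between players, so we do not offer the ratchet as a practical algorithm. Theorem 2(a) shows that some increasingly fine structure is unavoidable for a bounded, memoryless rate. We have not determined whether the players can share one $N$, or whether Theorem 2(c) can be made global for every $p$.

## 7. Conclusion

WoLF achieves the best possible contraction per turn away from the boundary by placing a single switch exactly at the equilibrium. A memoryless player who does not know that location must be prepared for all of them. For almost every equilibrium in the family (5), variation $O(y^{-p})$ permits local convergence at speed $t^{-1/(1-p)}$ and no faster. Variation $O(1/y)$ recovers WoLF's contraction to any accuracy. In this model, then, knowledge of the equilibrium can be dropped from Bowling and Veloso's theorem, and its price is oscillation of the learning rate.
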